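# A Least-Squares Proof of the Alternative Theorem for SOS-Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of the alternative of Jeyakumar and Li for finite systems of strict and non-strict SOS-convex inequalities. As in the original theorem, the non-strict inequalities are assumed to be consistent, and no constraint qualification is imposed. The proof minimizes the sum of the squared violations of a system of inequalities. The violations at a minimizer are the multipliers, and Taylor's formula at the same point gives the sum of squares. No separation theorem, closedness property or existence theorem for constrained programs is used. The same device yields the exact semidefinite programming value of a feasible robust SOS-convex program whose objective depends affinely on nonnegative parameters in a nonempty compact spectrahedron.

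**Keywords:** Theorems of the alternative, SOS-convex polynomials, least squares, robust optimization

## 1 Introduction

A theorem of the alternative certifies that a system of inequalities has no solution by means of a nonnegative combination of the inequalities. Jeyakumar and Li [8, Theorems 2.5 and 2.6] showed that, for finitely many SOS-convex polynomials, the certificate can be taken to be a sum of squares identity, without any constraint qualification. They deduced that the values of certain robust convex programs are the values of semidefinite programs (SDPs).

Their proof starts from the theorem of Belousov and Klatte [1] that a feasible convex polynomial program which is bounded below has a solution. That theorem is used to show that a difference of two convex sets is closed. Strong separation then gives multipliers. A second use of [1] gives a minimizer of the resulting weighted sum, and a lemma of Helton and Nie [6] turns this into a sum of squares identity.

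The most direct earlier proof that we know is due to Jeyakumar and Vicente-Pérez [9, Theorems 2.4 and 2.5]. It separates a point from a single convex set, but retains all of these steps. Multipliers can also be obtained from Rockafellar's duality theorem for faithfully convex programs [11], which then carries the difficulty. More recently, Guo, Guo and Li [4] proved alternative theorems for strict inequalities in a larger class of polynomials. They pass from nonnegativity to sums of squares by separation from the closed cone of sums of squares [4, Lemma 3.1].

Our aim is to show that one unconstrained minimization is enough. Write $u^+=\max\{u,0\}$. If $a$ minimizes $P=\sum_k (f_k^+)^2$, then the polynomial $L=\sum_k f_k^+(a)f_k$ satisfies

$$L(a)=P(a),\qquad \nabla L(a)=\tfrac12\nabla P(a)=0 .$$

For SOS-convex $f_k$, Taylor's formula shows that $L-P(a)$ is a sum of squares. So either $P(a)=0$ and $a$ solves the inequalities $f_k\le 0$, or $P(a)>0$ and $L$ certifies that they have no solution.

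**Contributions.** We prove both theorems of the alternative in [8], with their original hypotheses and degree bounds, by the argument just described. Since one point supplies both the multipliers and the center of the Taylor expansion, the closedness step, the separation step and the second existence step all disappear. The only existence statement left is that $P$ has a minimizer, and we prove it by a short induction on the dimension. We then recover the strict feasibility certificate of [8] and its SDP value formula for feasible robust programs, the latter without quoting a minimax theorem. All proofs use only calculus, linear algebra and compactness.

The contribution is the shorter proof, and its ingredients have precedents. For linear systems, the use of least-squares residuals as multipliers is classical; see Han [5], Dax [3], and Contesse, Hiriart-Urruty and Penot [2]. The statement of Lemma 2.2 is a special case of the theorem in [1], and a closely related least-squares problem is used in [9] to prove closedness. The constant-slope property (2.1) is known; see [1, Lemma 1] and [10, Lemma 2.1]. Lowering the dimension along a recession direction is a standard technique in this subject; see [7] for a recent use. Lemma 2.3 and its proof by Taylor's formula are due to Helton and Nie [6, Lemma 8].

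Section 2 contains the complete proof of the alternative theorems. Section 3 treats robust programs.

## 2 Alternative Theorems via Least Squares

Let $\Sigma_d^2[x]$ denote the set of real polynomials of degree at most $d$ that are sums of squares of real polynomials. It is a convex cone containing the nonnegative constants. For a function $f$ we put $f^+(x)=\max\{f(x),0\}$. The function $u\mapsto (u^+)^2$ is continuously differentiable with derivative $2u^+$, and $u^+u=(u^+)^2$. Norms are Euclidean, and empty sums are zero.

**Definition 2.1. (SOS-convexity [6])** *A polynomial $f$ on $\mathbb R^n$ is SOS-convex if $\nabla^2f(x)=H(x)H(x)^T$ for some matrix $H(x)$, not necessarily square, with polynomial entries.*

Such polynomials are convex. A combination $\sum_k r_kf_k$ of SOS-convex polynomials with $r_k\ge0$ is SOS-convex, as one sees by placing the matrices $\sqrt{r_k}\,H_k$ side by side.

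**Lemma 2.2. (Existence of a least-squares point)** *Let $f_1,\dots,f_l$, $l\ge0$, be convex polynomials on $\mathbb R^n$. Then $P=\sum_{k=1}^l(f_k^+)^2$ attains its minimum on $\mathbb R^n$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. If $S=\{x:P(x)\le P(0)\}$ is bounded, compactness gives a minimizer. Otherwise, choose $x_s\in S$ with $\|x_s\|\to\infty$ and $x_s/\|x_s\|\to v$, where $\|v\|=1$.

Each $f_k$ is at most $\sqrt{P(0)}$ at $0$ and at $x_s$, and hence on the segment between them. In the limit, $f_k(tv)\le\sqrt{P(0)}$ for all $t\ge0$. A convex polynomial in $t$ of degree at least two tends to $+\infty$ as $t\to+\infty$. Therefore $f_k(tv)=f_k(0)+c_kt$ for some $c_k\le0$. For every $x$, convexity gives

$$f_k(x)+\nabla f_k(x)^T(tv-x)\le f_k(0)+c_kt\qquad\text{for all }t\in\mathbb R .$$

The two sides are affine in $t$, so their slopes agree. Thus $\nabla f_k(x)^Tv=c_k$ for all $x$, that is,

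$$f_k(x+tv)=f_k(x)+c_kt\qquad\text{for all }x\in\mathbb R^n,\ t\in\mathbb R. \tag{2.1}$$

Let $Q=\sum_{k:\,c_k=0}(f_k^+)^2$. By the induction hypothesis, $Q$ has a minimizer $b$ on $v^\perp\cong\mathbb R^{n-1}$. By (2.1), $Q$ is constant on lines parallel to $v$, so $b$ minimizes $Q$ on $\mathbb R^n$. Take $t$ so large that $f_k(b+tv)\le0$ whenever $c_k<0$. Then, for all $x\in\mathbb R^n$,

$$P(b+tv)=Q(b)\le Q(x)\le P(x). \qquad\square$$

**Lemma 2.3. (Taylor expansion at a critical point [6])** *Let $L$ be an SOS-convex polynomial of degree at most $d$. If $\nabla L(a)=0$, then $L-L(a)\in\Sigma^2_d[x]$.*

*Proof.* Write $\nabla^2L=HH^T$. By Taylor's formula,

$$L(x)-L(a)=\int_0^1(1-t)\,\big\|H(a+t(x-a))^T(x-a)\big\|^2\,dt .$$

Let $p_0,p_1,\dots$ be a basis of $\mathbb R[t]$ that is orthonormal for the weight $1-t$ on $[0,1]$. Each coordinate of the vector inside the norm is a finite sum $\sum_s p_s(t)q_s(x)$ with polynomials $q_s$. Its contribution to the integral is $\sum_s q_s(x)^2$. Hence $L-L(a)$, which has degree at most $d$, is a sum of squares. $\square$

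We can now prove [8, Theorem 2.5].

**Theorem 2.4. (Infeasibility certificate)** *Let $f_1,\dots,f_l$ be SOS-convex polynomials on $\mathbb R^n$ of degree at most $d$. Then one, and only one, of the following is true:*

(i) *there is $x\in\mathbb R^n$ with $f_k(x)\le0$ for $k=1,\dots,l$;*

(ii) *there are $\lambda\in\mathbb R^l_+$ with $\sum_k\lambda_k=1$, $\delta>0$ and $\sigma\in\Sigma_d^2[x]$ such that $\sum_{k=1}^l\lambda_kf_k=\delta+\sigma$.*

*Proof.* [Not (i) $\Rightarrow$ (ii)] By Lemma 2.2, $P=\sum_k(f_k^+)^2$ has a minimizer $a$. Put $r_k=f_k^+(a)$. Since (i) fails, $r\ne0$. The SOS-convex polynomial $L=\sum_kr_kf_k$ satisfies $L(a)=\|r\|^2$ and $\nabla L(a)=\frac12\nabla P(a)=0$. By Lemma 2.3,

$$\sum_{k=1}^l r_kf_k-\|r\|^2\in\Sigma_d^2[x]. \tag{2.2}$$

Division by $\sum_kr_k>0$ gives (ii).

[(ii) $\Rightarrow$ Not (i)] At a solution of (i), the left side of the identity in (ii) would be nonpositive and the right side positive. $\square$

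The main theorem, [8, Theorem 2.6], follows by shifting the strict inequalities and normalizing, as in [8].

**Theorem 2.5. (Alternative theorem for SOS-convex systems)** *Let $g_1,\dots,g_m$ and $h_1,\dots,h_p$ be SOS-convex polynomials on $\mathbb R^n$ of degree at most $d$. Assume that $A=\{x:h_j(x)\le0,\ j=1,\dots,p\}$ is nonempty. Then one, and only one, of the following is true:*

(1) *there is $x\in A$ with $g_i(x)<0$ for $i=1,\dots,m$;*

(2) *for every $\epsilon>0$ there are $\mu\in\mathbb R^m_+$ with $\sum_i\mu_i=1$ and $\lambda\in\mathbb R^p_+$ such that*

$$\sum_{j=1}^p\lambda_jh_j+\sum_{i=1}^m\mu_ig_i+\epsilon\in\Sigma_d^2[x].$$

*Proof.* [Not (1) $\Rightarrow$ (2)] Fix $\epsilon>0$. The inequalities $h_j\le0$ and $g_i+\epsilon\le0$ have no common solution. By Theorem 2.4,

$$\sum_{j=1}^p\alpha_jh_j+\sum_{i=1}^m\beta_i(g_i+\epsilon)=\delta+\sigma$$

for some $\alpha_j,\beta_i\ge0$, $\delta>0$ and $\sigma\in\Sigma_d^2[x]$. Evaluation at a point of $A$ shows that $\beta\neq0$. Division by $\sum_i\beta_i$ gives (2).

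[(2) $\Rightarrow$ Not (1)] If $x$ satisfies (1), choose $0<\epsilon<-\max_ig_i(x)$. The polynomial in (2) is then negative at $x$, so it is not a sum of squares. $\square$

This completes the proof of the main theorem. When all the inequalities are strict, $\epsilon$ can be removed, which is [8, Corollary 2.7].

**Corollary 2.6. (Strict systems)** *Let $g_1,\dots,g_m$ be SOS-convex polynomials on $\mathbb R^n$ of degree at most $d$. The system $g_i(x)<0$, $i=1,\dots,m$, has no solution if and only if $\sum_i\mu_ig_i\in\Sigma_d^2[x]$ for some $\mu\in\mathbb R^m_+$ with $\sum_i\mu_i=1$.*

*Proof.* Such a $\mu$ clearly excludes a solution. Conversely, suppose that there is no solution. Apply Theorem 2.5 with $p=1$ and $h_1=0$, and let $\epsilon\to0$. By compactness of the simplex, there is a $\mu$ in it with $g:=\sum_i\mu_ig_i\ge0$ on $\mathbb R^n$. By Lemma 2.2, $(g^+)^2=g^2$ has a minimizer $a$, which also minimizes $g$. Hence $\nabla g(a)=0$ and $g(a)\ge0$, and Lemma 2.3 gives $g\in\Sigma_d^2[x]$. $\square$

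**Example 2.7.** Take $h(x)=x^2$ and $g(x)=x$ on $\mathbb R$. Here $A=\{0\}$, and both Slater's condition and statement (1) fail. No polynomial $\lambda x^2+x$ is nonnegative, so $\epsilon$ cannot be removed from Theorem 2.5. Write $\epsilon=u+2u^3$ with $u>0$. The function $P(x)=x^4+((x+\epsilon)^+)^2$ is minimized at $a=-u$, where $r=(u^2,2u^3)$. The certificate (2.2) reads

$$u^2x^2+2u^3(x+\epsilon)-(u^4+4u^6)=u^2(x+u)^2 .$$

## 3 Values of Robust SOS-Convex Programs

Let $f_0,\dots,f_q$ and $h_1,\dots,h_p$ be SOS-convex polynomials on $\mathbb R^n$ of degree at most $d$. For an uncertainty set $B\subseteq\mathbb R^q_+$, consider the robust program

$$(RP)\qquad \inf_{x\in A}\ \max_{y\in B}\ F(x,y),\qquad F(x,y)=f_0(x)+\sum_{i=1}^qy_if_i(x),$$

where $A=\{x:h_j(x)\le0,\ j=1,\dots,p\}$. We recover the value formula of [8, Theorem 3.4]. The proof there quotes the convex-concave minimax theorem. We use the usual finite intersection argument for that theorem, with least-squares residuals as the weights.

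**Theorem 3.1. (Exact value of a feasible robust program)** *Assume that $A$ is nonempty and that $B\subseteq\mathbb R^q_+$ is nonempty, compact and convex. Then, with $\sup\emptyset=-\infty$,*

$$\inf(RP)=\sup_{\mu\in\mathbb R,\ y\in B,\ \lambda\in\mathbb R^p_+}\Big\{\mu:\ F(\cdot,y)+\sum_{j=1}^p\lambda_jh_j-\mu\in\Sigma_d^2[x]\Big\}. \tag{3.1}$$

*Proof.* [$\ge$] If $(\mu,y,\lambda)$ is feasible on the right, then $F(x,y)\ge\mu$ for all $x\in A$. Hence $\inf(RP)\ge\mu$.

[$\le$] We may assume that $\inf(RP)>-\infty$. Fix a real number $\gamma<\inf(RP)$. We claim that the compact sets

$$B_x=\{y\in B:F(x,y)\ge\gamma\},\qquad x\in A,$$

have a common point. It suffices to treat finitely many points $x_1,\dots,x_N\in A$. Let $\bar y$ minimize $\sum_s\big((\gamma-F(x_s,y))^+\big)^2$ over $B$, and put $r_s=(\gamma-F(x_s,\bar y))^+$. Since $F$ is affine in $y$, the first-order condition at $\bar y$ gives

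$$\sum_sr_sF(x_s,y)\le\sum_sr_sF(x_s,\bar y)=\gamma\sum_sr_s-\|r\|^2\qquad\text{for all }y\in B.$$

If $r\neq0$, let $\bar x=\sum_sr_sx_s/\sum_sr_s\in A$. Convexity of $F(\cdot,y)$ gives $F(\bar x,y)<\gamma$ for all $y\in B$, contrary to the choice of $\gamma$. So $r=0$ and $\bar y$ lies in every $B_{x_s}$, which proves the claim.

Let $y$ be a common point of all the $B_x$. The SOS-convex polynomial $F(\cdot,y)-\gamma$ is nonnegative on $A$. By Theorem 2.5 with $m=1$, for each $\epsilon>0$ there is $\lambda\in\mathbb R^p_+$ such that $(\gamma-\epsilon,y,\lambda)$ is feasible on the right of (3.1). Now let $\epsilon\downarrow0$ and $\gamma\uparrow\inf(RP)$. $\square$

**Remark 3.2. (SDP form and feasibility)** Suppose that $B=\{y\in\mathbb R^q_+:M_0+\sum_iy_iM_i\succeq0\}$ with symmetric matrices $M_i$, as in [8]. Then the right side of (3.1) is an SDP. Indeed, a polynomial belongs to $\Sigma^2_d[x]$ exactly when it equals $z(x)^TWz(x)$ for some $W\succeq0$, where $z(x)$ lists the monomials of degree at most $\lfloor d/2\rfloor$.

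The assumption $A\ne\emptyset$ is implicit in [8, Theorem 3.4] and cannot be dropped. For $f_0(x)=x$, $h_1=1$ and $B=\{0\}$, the two sides of (3.1) are $+\infty$ and $-\infty$.
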